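# A short proof of the convergence of the proximal algorithm for equilibrium problems in Hadamard spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a monotone equilibrium problem on a closed convex subset of an Hadamard space, and assume that it has a solution and that its tangent space resolvents are defined on the whole subset. We give a short proof of the theorem of Inuwa, Chaipunya, Kumam and Salisu that the proximal algorithm, with step sizes bounded away from zero, is Δ-convergent to a solution. The proof uses one inequality twice and does not need their semicontinuity assumption. When half spaces are convex, the same inequality gives strong convergence of the shrinking projection method that projects the initial point. We also show that projecting the current iterate instead can fail to give strong convergence in $\ell^2$.

*2020 Mathematics Subject Classification.* 90C33, 65K15, 47H05.

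*Key words and phrases.* Equilibrium problem, proximal algorithm, asymptotic center, Hadamard space.

## 1. Introduction

Given a set $K$ and a bifunction $F:K\times K\to\mathbb R$, the *equilibrium problem* [2] asks for an element of

$$E(K,F):=\{x\in K : F(x,y)\ge 0\ \text{ for all } y\in K\}.$$

Convex minimization and variational inequalities are special cases. The proximal algorithm of Martinet [15] and Rockafellar [16] approaches a solution by solving a sequence of regularized problems.

Bačák [1] carried this algorithm over to convex functions on Hadamard spaces. Resolvents of bifunctions on these spaces were studied by Kimura and Kishi [11] and by Kumam and Chaipunya [13]. Inuwa, Chaipunya, Kumam and Salisu [10] then defined a resolvent through the tangent space product of [6]. Their main theorem [10, Theorem 3.3] gives Δ-convergence to a solution when $F$ is monotone and Δ-upper semicontinuous in its first variable, a solution exists, the resolvents are defined on $K$, and the step sizes are bounded away from zero.

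The proof in [10] establishes that the resolvent is nonexpansive, passes to Δ-convergent subsequences, and concludes by a criterion for Fejér monotone sequences, which rests on the Δ-compactness of bounded sequences. The recent treatment of monotone vector fields by Chaipunya and Kohsaka [5, Theorem 5.1] also goes through Δ-cluster points.

The closest earlier argument is that of Leuştean, Nicolae and Sipoş [14, Theorem 3.13], for abstract families of mappings $T_n$. Our inequality (3.1) is their "jointly $(P_2)$" condition. Once it is verified, their theorem also yields the statements of Theorem 3.1 and Corollary 3.1 below, so our contribution to these results is the proof. They deduce nonexpansiveness from the four-point Cauchy–Schwarz inequality, estimate $d(T_nw,T_mw)$, show that $d(x^n,T_mx^n)\to0$, and finally apply a Fejér criterion.

The purpose of this note is to show that all of these intermediate results can be avoided. We compare each iterate directly with the resolvent of one fixed point $c\in K$. Taking for $c$ a solution, and then the asymptotic center of a subsequence, proves the theorem. The only geometric inputs are angle comparison, nearest point projection, and the existence and uniqueness of asymptotic centers. The idea of obtaining a fixed point from the uniqueness of an asymptotic center is Edelstein's [8]. It is used in [14], and a version with averaged distances appears in the work of Kimura and Kohsaka [12] on proximal algorithms.

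Section 2 recalls the definitions. In Section 3, Lemma 3.1 and Theorem 3.1 form the entire proof of the main theorem. The rest of that section treats more general step sizes and the second convergence statement of [10], which needs a correction.

## 2. Preliminaries

Throughout, $(X,d)$ is an Hadamard space, that is, a complete CAT(0) space, and $K\subset X$ is nonempty, closed and convex. A bifunction $F:K\times K\to\mathbb R$ is *monotone* if $F(x,y)+F(y,x)\le0$ for all $x,y\in K$.

Let $\dot\gamma_{p,q}$ be the tangent vector at $p$ that points to $q$ and has length $d(p,q)$. We abbreviate the tangent space product of [10] as

$$G_p(q,y):=G_p[\dot\gamma_{p,q},\dot\gamma_{p,y}]=d(p,q)\,d(p,y)\cos\angle_p(q,y),$$

where $\angle_p$ is the Alexandrov angle. The product is $0$ if $q=p$ or $y=p$. In a CAT(0) space the Alexandrov angle is at most the Euclidean comparison angle [4, Proposition II.1.7], so the law of cosines gives

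$$2G_p(q,y)\ge d^2(p,q)+d^2(p,y)-d^2(q,y).\tag{2.1}$$

If $C\subset X$ is nonempty, closed and convex, each $x\in X$ has a unique nearest point $P_Cx$ in $C$, and $G_{P_Cx}(x,w)\le 0$ for $w\in C$ [4, Proposition II.2.4]. Hence, by (2.1),

$$d^2(x,P_Cx)+d^2(P_Cx,w)\le d^2(x,w)\qquad(w\in C).\tag{2.2}$$

For a bounded sequence $\{u^n\}$, the function $y\mapsto\limsup_n d(u^n,y)$ has exactly one minimizer on $X$ [7, Proposition 7], called the *asymptotic center*. The asymptotic center of a sequence in $K$ lies in $K$, because projecting it onto $K$ does not increase its distance to any term, by (2.2).

**Definition 2.1.** A bounded sequence is *Δ-convergent* to $c$ if $c$ is the asymptotic center of each of its subsequences.

**Definition 2.2** ([10])**.** The *resolvent* of $F$ is given by

$$J_F(x):=\{z\in K : G_z(x,y)\le F(z,y)\ \text{ for all } y\in K\},$$

and $\operatorname{dom}(J_F)$ is the set of those $x\in X$ for which $J_F(x)\neq\emptyset$.

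Since $G_c(c,y)=0$, we have

$$c\in J_F(c)\iff c\in E(K,F).\tag{2.3}$$

## 3. Main results

**Lemma 3.1.** *Let $F$ be monotone, $\lambda>0$ and $x,c\in K$. If $u\in J_{\lambda F}(x)$ and $z\in J_F(c)$, then*

$$\lambda\big[d^2(u,z)+d^2(z,c)-d^2(u,c)\big]\le d^2(x,z)-d^2(u,z)-d^2(x,u).\tag{3.1}$$

*Proof.* By the definition of the resolvent and monotonicity,

$$\lambda G_z(c,u)+G_u(x,z)\le\lambda F(z,u)+\lambda F(u,z)\le0 .$$

Apply (2.1) to the two terms on the left. □

The following is [10, Theorem 3.3] without its semicontinuity hypothesis.

**Theorem 3.1.** *Let $F$ be monotone, with $E(K,F)\ne\emptyset$ and $\operatorname{dom}(J_{\mu F})\supset K$ for all $\mu>0$. Let $\inf_n\lambda_n>0$. Then every sequence satisfying*

$$x^0\in K,\qquad x^n\in J_{\lambda_nF}(x^{n-1})\quad(n\ge1)$$

*is Δ-convergent to an element of $E(K,F)$.*

*Proof.* We use (3.1) twice, both times with $x=x^{n-1}$, $u=x^n$ and $\lambda=\lambda_n$.

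First let $p\in E(K,F)$. By (2.3) we may take $c=z=p$, which gives

$$d^2(x^n,p)+d^2(x^{n-1},x^n)\le d^2(x^{n-1},p).\tag{3.2}$$

Thus $d(x^n,p)$ converges for every solution $p$. Since a solution exists, $\{x^n\}$ is bounded and $d(x^{n-1},x^n)\to0$.

Next let $c\in K$ be the asymptotic center of an arbitrary subsequence $\{x^{n_j}\}$, and pick $z\in J_F(c)$. Dropping $d^2(z,c)$ and $d^2(x,u)$ from (3.1), we get

$$d^2(x^n,z)\le d^2(x^n,c)+\frac{d^2(x^{n-1},z)-d^2(x^n,z)}{\lambda_n}.\tag{3.3}$$

The fraction tends to $0$, because $\{x^n\}$ is bounded, $d(x^{n-1},x^n)\to0$ and $\inf_n\lambda_n>0$. So $z$ is also an asymptotic center of $\{x^{n_j}\}$. By uniqueness $z=c$, and (2.3) gives $c\in E(K,F)$.

Consequently $d(x^n,c)$ converges, and for every $y\in X$,

$$\lim_n d(x^n,c)=\lim_j d(x^{n_j},c)\le\limsup_j d(x^{n_j},y)\le\limsup_n d(x^n,y).$$

Hence $c$ is the asymptotic center of the whole sequence. All subsequences therefore have the same asymptotic center, and it belongs to $E(K,F)$. □

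A third use of (3.1) gives the step size condition of Brézis and Lions [3]. The monotonicity argument is theirs; see also [14, Proposition 3.12].

**Corollary 3.1.** *Theorem 3.1 remains true if $\inf_n\lambda_n>0$ is replaced by $\lambda_n>0$ and $\sum_n\lambda_n^2=\infty$.*

*Proof.* Put $\delta_n=d(x^{n-1},x^n)$. The lower bound on $\lambda_n$ was used only for the fraction in (3.3), which is $O(\delta_n/\lambda_n)$. It thus suffices to show that $\delta_n/\lambda_n\to0$.

By the triangle inequality, the right side of (3.1) is at most $2d(x,u)d(u,z)$. Apply the lemma to $\lambda_{n+1}F$, with $\lambda=\lambda_n/\lambda_{n+1}$, $x=x^{n-1}$, $u=c=x^n$ and $z=x^{n+1}$. This gives

$$\frac{\lambda_n}{\lambda_{n+1}}\,\delta_{n+1}^2\le\delta_n\delta_{n+1},$$

so $\delta_n/\lambda_n$ is nonincreasing. Its limit is $0$, since $\sum_n\delta_n^2<\infty$ by (3.2), while $\sum_n\lambda_n^2=\infty$. □

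We turn to the shrinking projection method. The scheme displayed in [10, Theorem 3.4] sets $x^{n+1}=P_{K_n}x^n$, whereas the proof given there applies to projections of one fixed point. We prove the latter version, following the standard argument of Takahashi, Takeuchi and Kubota [17], and then show that the displayed version is false. Taking $\lambda=1$ and $x=c$ in (3.1) gives $u=z$, so we may treat $J_F$ as a single-valued map.

**Theorem 3.2.** *Suppose that $\{w\in X: d(w,a)\le d(w,b)\}$ is convex for all $a,b\in X$. Let $F$ be monotone, with $E(K,F)\neq\emptyset$ and $\operatorname{dom}(J_F)\supset K$. Take $x^1=x^0\in K_0:=K$ and, for $n\ge1$, set*

$$y^n=J_F(x^n),\qquad K_n=\{w\in K_{n-1}:d(w,y^n)\le d(w,x^n)\},\qquad x^{n+1}=P_{K_n}x^0 .$$

*Then $\{x^n\}$ converges strongly to an element of $E(K,F)$.*

*Proof.* Each $K_n$ is closed and convex, and it contains $E(K,F)$ by (3.1) with $c=z\in E(K,F)$. So $\{x^n\}$ is well defined and bounded. For $m\ge n$ we have $x^{m+1}\in K_n$, and (2.2) gives

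$$d^2(x^{n+1},x^{m+1})\le d^2(x^0,x^{m+1})-d^2(x^0,x^{n+1}).$$

Hence $d(x^0,x^n)$ is nondecreasing and convergent, and $\{x^n\}$ is Cauchy. Its limit $c$ lies in every $K_n$, so $d(c,y^n)\le d(c,x^n)\to0$. Take $\lambda=1$, $x=x^n$, $u=y^n$ and $z=J_F(c)$ in (3.1), and let $n\to\infty$. We obtain $2d^2(c,z)\le0$, so $c\in E(K,F)$. □

**Example 3.1.** *Theorem 3.2 fails for $X=K=\ell^2$ if $P_{K_n}x^0$ is replaced by $P_{K_n}x^n$.*

Güler [9, Corollary 5.1] constructed a proper lower semicontinuous convex function $f$ on $\ell^2$, having a minimizer, such that some orbit $u_k=J^ku_0$ of $J:=\operatorname{prox}_f$ does not converge in norm. Put

$$S=\tfrac12(I+J),\qquad h(x)=\tfrac12\min_y\{f(y)+\|x-y\|^2\}.$$

The function $h$ is finite, continuous and convex, and it has the same minimizers as $f$. Minimizing $f(y)+\|w-y\|^2+\|w-x\|^2$ first in $w$ and then in $y$ shows that $S=\operatorname{prox}_h$.

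We claim that $S$ also has an orbit that does not converge in norm. As in [9], we compare two schemes started from a late iterate. For $u,v\in\ell^2$, put $b=u-Ju$ and $a=v-Jv-b$. Firm nonexpansiveness of $J$ says that $\langle v-u,a\rangle\ge\|a\|^2$. So, for $t\ge0$,

$$\begin{aligned}\|Sv-u+(t+\tfrac12)b\|^2&=\|v-u+tb-\tfrac12a\|^2\\&\le\|v-u+tb\|^2-\tfrac34\|a\|^2+t\|a\|\|b\|\\&\le\|v-u+tb\|^2+\tfrac13t^2\|b\|^2 .\end{aligned}$$

Using this with $(v,t)=(x,0)$ and then with $(v,t)=(Sx,\tfrac12)$ gives

$$\|S^2x-Ju\|^2\le\|x-u\|^2+\|u-Ju\|^2.$$

By induction,

$$\sup_{k\ge0}\|S^{2k}u_N-u_{N+k}\|^2\le\sum_{i\ge N}\|u_i-u_{i+1}\|^2 .$$

The right side tends to $0$ as $N\to\infty$, because $J$ is firmly nonexpansive and has a fixed point. If every orbit of $S$ converged in norm, $\{u_k\}$ would therefore be Cauchy. This proves the claim.

In particular, $h$ has all the properties we required of $f$. Replacing $f$ by $h$, and redefining $J$, $S$ and $h$ accordingly, we may assume that $f$ is finite. Then $F(x,y)=f(y)-f(x)$ is monotone, $E(\ell^2,F)=\operatorname{argmin}f\neq\emptyset$, and $J_F=J$.

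By the claim, there is an orbit $x^{n+1}=Sx^n$ $(n\ge1)$ that does not converge in norm. Since $x^{n+1}$ is the midpoint of $x^n$ and $Jx^n$, it is the projection of $x^n$ onto

$$H_n:=\{w:\|w-Jx^n\|\le\|w-x^n\|\}=\{w:\langle x^n-x^{n+1},w-x^{n+1}\rangle\le0\}.$$

Moreover, $x^n-x^{n+1}\in\partial h(x^{n+1})$ and $h(x^m)$ is nonincreasing, so $x^m\in H_n$ whenever $m>n$. Thus $x^{n+1}\in K_n=H_1\cap\dots\cap H_n$, and so $x^{n+1}=P_{K_n}x^n$. The scheme started at $x^0=x^1$ therefore generates this orbit. □

## Conclusion and remarks

For a solvable monotone problem whose resolvents are defined on $K$, two substitutions in (3.1) prove Δ-convergence of the proximal algorithm with step sizes bounded away from zero. The argument uses neither nonexpansiveness of the resolvent, nor Δ-compactness, nor a convergence criterion for Fejér monotone sequences. The product $G$ enters only through (2.1) and the identity $G_c(c,y)=0$. The same proof thus applies to the resolvent of [11, 13], which is defined with equality in (2.1).
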